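# A SHORT PROOF OF ADAPTATION FOR HYBRID SHRINKAGE ESTIMATORS IN THE ONE-WAY LAYOUT

Claude

*Autonomous unpublished manuscript*

This paper gives an elementary proof of the main theorem of Beran (2004), which justifies selecting monotone shrinkage (MS), soft-thresholding (ST) or hybrid shrinkage (HS) estimators by their estimated risks. Loss and estimated risk are expressed through three sums of a common form. One inequality, obtained by reduction to a random walk, controls these sums over all shrinkage vectors, thresholds and split points. No chaining, covering numbers or exponential inequalities are used, and the three estimator classes need no separate treatment. The resulting finite-sample bound implies every part of the original theorem. It also removes a logarithmic factor and the restriction on the number of splits.

**1. Introduction.** In the saturated Gaussian one-way layout with $p$ factor levels and $n$ observations, the data vector satisfies

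$$
y\sim N(\eta,\sigma^2I_n),\qquad \eta\in\mathcal M, \tag{1.1}
$$

where $\mathcal M$ is the $p$-dimensional space of vectors that are constant within each level. An estimator $\hat\eta$ incurs the loss $p^{-1}|\hat\eta-\eta|^2$, and its risk is the expected loss.

Beran (2004) expanded the least squares fit in an orthonormal basis of $\mathcal M$, shrank the leading coefficients by monotone factors, and soft-thresholded the others. He chose the basis, split point, factors and threshold by minimizing estimated risk. His Theorem 4.1 states that loss, risk and estimated risk agree asymptotically, uniformly over the candidates, and that the selected estimator does asymptotically as well as the best candidate.

The original proof takes the MS case from Beran and Dümbgen (1998), who used empirical process theory. For the ST case it quotes a chaining inequality and applies it to five processes, each requiring a covering number bound for a random pseudo-metric. The two cases are then combined.

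Other arguments are known for parts of the problem. For monotone factors, reduction to partial sums followed by a martingale inequality appears in Li (1986) and in Xie, Kou and Brown (2012); Ma, Foster and Stine (2015) gave related finite-sample risk bounds. For soft-thresholding with known variance, Donoho and Johnstone (1995) applied exponential inequalities on a grid in a bounded range of thresholds, at the cost of logarithmic factors. Abadie and Kasy (2019) proved uniform risk consistency when the means are sampled from a population. These results do not cover the joint choice of basis, split, factors and threshold.

The proof given here rests on one observation. After subtraction of nonrandom terms, each tuning-dependent summand in the loss or estimated risk is a random weight times a number in $[0,1]$. That number increases with the coordinate index in the MS block and with the threshold in the ST block. *The formula for the weight is the same in both blocks.* A single maximal inequality therefore handles every candidate, and we prove it from Jensen's and Doob's inequalities.

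The devices in that inequality are classical. Symmetrizing and then ordering the sample is a standard route to the Glivenko–Cantelli theorem [Pollard (1984), Chapter II]. Averaging indicators of level sets is familiar from VC-major classes [cf. Baraud (2016)]. The summation by parts is the device of Li (1986) mentioned above. Bounds of the same order for sums of monotone processes follow from chaining [Pollard (1990)] and are akin to the type 2 property of the inclusion of sequences of bounded variation into $\ell_\infty$ [cf. Pisier and Xu (1987)]. The contribution here is the reduction of the whole theorem to one such bound with a short direct proof.

Section 2 defines the estimators. Section 3 states and proves the results.

**2. Candidate and adaptive estimators.** This section writes the three estimator classes of Beran (2004) in one notation. Operations on vectors are componentwise, $\operatorname{ave}(x)$ is the mean of the components of $x$, and $\wedge$ denotes the minimum.

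2.1. *Canonical form of the candidates.* Each penalty matrix $D$ determines a nonrandom $n\times p$ matrix $U$ whose columns are an orthonormal basis of $\mathcal M$. No other property of penalty bases will be needed. Put $z=U'y$, $\xi=U'\eta$ and $e=z-\xi$. For every $D$,

$$
e\sim N(0,\sigma^2I_p),\qquad |\xi|=|\eta|. \tag{2.1}
$$

A candidate is indexed by $\theta=(D,k,f,t)$, where $k\in\{0,\dots,p\}$ is the split point, $1\ge f_1\ge\dots\ge f_k\ge0$ are the shrinkage factors, and $t\in[0,\infty]$ is the threshold. Define

$$
\psi_i(x)=\begin{cases}(1-f_i)x,& i\le k,\\ \operatorname{sgn}(x)(|x|\wedge t),& i>k,\end{cases}
\qquad
\dot\psi_i(x)=\begin{cases}1-f_i,& i\le k,\\ I(|x|\le t),& i>k.\end{cases} \tag{2.2}
$$

Each $\psi_i$ is Lipschitz, with derivative $\dot\psi_i\in[0,1]$ almost everywhere. Write $\psi(z)$ for the vector with components $\psi_i(z_i)$, and similarly $\dot\psi(z)$. The candidate estimator is $\hat\eta(\theta)=U[z-\psi(z)]$. Its loss and risk are

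$$
L(\theta)=\operatorname{ave}[e^2-2e\psi(z)+\psi^2(z)],\qquad R(\theta)=\mathrm EL(\theta). \tag{2.3}
$$

Let $\hat\sigma_D^2$ be any estimator of $\sigma^2$. It may vary with $D$ and need not be independent of $z$. The estimated risk is

$$
\hat r(\theta)=\operatorname{ave}[\hat\sigma_D^2\{1-2\dot\psi(z)\}+\psi^2(z)]. \tag{2.4}
$$

This is formula (2.28) of Beran (2004). It reduces to his (2.13) when $k=p$ and to his (2.22) when $k=0$.

2.2. *Adaptive estimators.* Fix a finite set $\mathcal D$ of penalty matrices, a set $\mathcal K\subset\{0,\dots,p\}$, and an interval $\mathcal T\subset[0,\infty]$ containing $0$. These sets are nonempty and nonrandom, and may depend on $p$. Let $\Theta$ consist of all candidates with $D\in\mathcal D$, $k\in\mathcal K$ and $t\in\mathcal T$. The three classes are:

- MS, where $\mathcal K=\{p\}$;
- ST, where $\mathcal K=\{0\}$;
- HS, where $\mathcal K=\{\lfloor\alpha p\rfloor:\alpha\in\mathcal A\}$ for a set $\mathcal A\subset[0,1]$ of split fractions.

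Beran defines ST candidates for all $t\ge0$ and works with $t\le t_p=(2\log p)^{1/2}$ in his proof. Both choices of $\mathcal T$ are allowed here.

The adaptive estimator is $\hat\eta(\hat\theta)$, where $\hat\theta$ is a measurable minimizer of $\hat r$ over $\Theta$. Its loss is $L(\hat\theta)$ and its risk is $\mathrm EL(\hat\theta)$. The minimum is attained because $f$ ranges over a compact set and only the thresholds $0$ and $|z_i|\in\mathcal T$ need be compared. All processes below are continuous in the shrinkage factors and right-continuous in $t$, so their suprema may be taken over countable sets and are measurable.

**3. Asymptotics of adaptation.** We first state a bound valid for every $p$, with Beran's theorem as a corollary. The auxiliary inequality and the proofs follow.

3.1. *Agreement of loss, risk and estimated risk.* Let $\#\mathcal D$ be the cardinality of $\mathcal D$, and put

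$$
\kappa=\sigma\Big(\frac{\sigma^2+p^{-1}|\eta|^2}{p}\Big)^{1/2},\qquad
\delta=146\,\kappa\,(\#\mathcal D)^{1/2}+\mathrm E\max_{D\in\mathcal D}|\hat\sigma_D^2-\sigma^2|. \tag{3.1}
$$

THEOREM 3.1. *Under model* (1.1), *the following hold for every $p$, $\eta$ and $\sigma^2>0$, and every class $\Theta$ of Section* 2.2.

(a) *For $V=L$ and for $V=\hat r$,*

$$
\mathrm E\sup_{\theta\in\Theta}|V(\theta)-R(\theta)|\le\delta. \tag{3.2}
$$

(b) *The risk of the adaptive estimator satisfies*

$$
\Big|\mathrm EL(\hat\theta)-\inf_{\theta\in\Theta}R(\theta)\Big|\le3\delta. \tag{3.3}
$$

(c) *For $W=L(\hat\theta)$ and for $W=\mathrm EL(\hat\theta)$,*

$$
\mathrm E|\hat r(\hat\theta)-W|\le4\delta. \tag{3.4}
$$

For the asymptotic statement, fix $c>0$ and $\sigma^2>0$. Let $B_p$ be the set of $\eta\in\mathcal M$ with $\max_i|\xi_i|\le c$. When there are several bases, this requirement may be imposed in any one of them or in all. Put

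$$
\gamma_p=\sup_{\eta\in B_p}\max_{D\in\mathcal D}\mathrm E|\hat\sigma_D^2-\sigma^2|.
$$

COROLLARY 3.2 [Beran (2004), Theorem 4.1]. *Suppose that one of the following holds as $p\to\infty$:*

(i) *$\Theta$ is the MS class, $(\#\mathcal D)p^{-1/2}\to0$ and $(\#\mathcal D)\gamma_p\to0$;*

(ii) *$\Theta$ is the ST class, $(\#\mathcal D)p^{-1/2}(\log p)^{1/4}\to0$ and $(\#\mathcal D)\gamma_p\to0$;*

(iii) *$\Theta$ is the HS class, and the limits in* (ii) *hold with $\max\{\#\mathcal A,\#\mathcal D\}$ in place of $\#\mathcal D$.*

*Then the left-hand sides of* (3.2)–(3.4) *tend to zero uniformly over $\eta\in B_p$.*

With a single penalty matrix, conditions (i) and (ii) reduce to $\gamma_p\to0$, which is Beran's assumption (4.1). This gives his parts (a)–(c). For general $\mathcal D$, cases (i) and (ii) are his part (d), and case (iii) is his part (e).

Theorem 3.1 gives more than the corollary. If all bases share one variance estimator satisfying $\gamma_p\to0$, then $\#\mathcal D=o(p)$ suffices. Every split and every threshold may be searched. The term $\kappa$ involves the means only through $\operatorname{ave}(\xi^2)$, which is the same in all bases. For one basis, the order $p^{-1/2}$ in (3.2) cannot be improved: the least squares estimator is a candidate, and for it $L-R=\operatorname{ave}(e^2)-\sigma^2$.

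3.2. *Auxiliary inequality.* For a random variable $Y$, write $\|Y\|_2=(\mathrm EY^2)^{1/2}$. We use Doob's (1953) inequality: if $Y_0,\dots,Y_m$ is a square-integrable martingale or nonnegative submartingale, then $\|\max_j|Y_j|\|_2\le2\|Y_m\|_2$.

LEMMA 3.3. *Let $(w_i,a_i)$, $1\le i\le p$, be independent pairs, where $w_i$ is a square-integrable random variable and $a_i:[0,\infty]\to[0,1]$ is a random nondecreasing, right-continuous function. Put*

$$
\phi_i(t)=w_ia_i(t)-\mathrm E[w_ia_i(t)],\qquad v=\Big(\sum_{i=1}^p\mathrm Ew_i^2\Big)^{1/2}.
$$

*Then*

$$
\Big\|\sup_{k,b,t}\Big|\sum_{i\le k}b_i\phi_i(\infty)+\sum_{i>k}\phi_i(t)\Big|\Big\|_2\le24v, \tag{3.5}
$$

*where the supremum is over $0\le k\le p$, $0\le b_1\le\dots\le b_k\le1$ and $t\in[0,\infty]$.*

PROOF. Let $S_k(t)=\sum_{i>k}\phi_i(t)$. We first bound $S_0$. Take independent uniform variables $u_i$ on $(0,1)$, independent of the pairs, and set

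$$
J_i(t)=w_iI(u_i\le a_i(t)).
$$

Let $(\tilde J_i)$ be a copy of $(J_i)$ and let $(\varepsilon_i)$ be independent fair signs, each family independent of everything else. Given the pairs $(w,a)$, the conditional mean of $J_i(t)-\tilde J_i(t)$ is $\phi_i(t)$. The processes $J_i-\tilde J_i$ are independent and symmetric, so multiplying them by the $\varepsilon_i$ preserves their joint law. By Jensen's inequality and the triangle inequality,

$$
\Big\|\sup_t|S_0(t)|\Big\|_2
\le\Big\|\sup_t\Big|\sum_i[J_i(t)-\tilde J_i(t)]\Big|\Big\|_2
\le2\Big\|\sup_t\Big|\sum_i\varepsilon_iJ_i(t)\Big|\Big\|_2. \tag{3.6}
$$

Condition on $(w,a,u)$. The sets $\{i:u_i\le a_i(t)\}$ increase with $t$, so they are all initial segments of one ordering of $\{1,\dots,p\}$. Hence each $\sum_i\varepsilon_iJ_i(t)$ is a position of the random walk that takes the steps $\varepsilon_iw_i$ in that order. By Doob's inequality, the conditional second moment of the last supremum in (3.6) is at most $4\sum_iw_i^2$. Therefore $\|\sup_t|S_0(t)|\|_2\le4v$.

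As $k$ runs from $p$ down to $0$, each $S_k(t)$ is a martingale for the $\sigma$-fields generated by $\{(w_i,a_i):i>k\}$. Thus $\sup_t|S_k(t)|$ is a nonnegative submartingale, and Doob's inequality gives

$$
\|M\|_2\le8v,\qquad\text{where } M=\max_k\sup_t|S_k(t)|. \tag{3.7}
$$

Finally, with $b_0=0$, summation by parts shows that the sum in (3.5) equals

$$
\sum_{j=1}^k(b_j-b_{j-1})[S_{j-1}(\infty)-S_k(\infty)]+S_k(t).
$$

The increments $b_j-b_{j-1}$ are nonnegative and total at most $1$. The absolute value of this expression is therefore at most $3M$, and (3.5) follows. $\square$

3.3. *Proof of Theorem* 3.1. (a) Fix $D$. Each quantity in the first column of the following table equals $w_ib_i$ when $i\le k$ and $w_ia_i(t)$ when $i>k$.

| Quantity | $w_i$ | $b_i$ | $a_i(t)$ | $\mathrm Ew_i^2$ |
|---|---|---|---|---|
| $\sigma^2\dot\psi_i(z_i)$ | $\sigma^2$ | $1-f_i$ | $I(\lvert z_i\rvert\le t)$ | $\sigma^4$ |
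| $e_i\psi_i(z_i)$ | $e_iz_i$ | $1-f_i$ | $\dfrac{\lvert z_i\rvert\wedge t}{\lvert z_i\rvert}$ | $3\sigma^4+\sigma^2\xi_i^2$ |
| $\psi_i^2(z_i)-\psi_i^2(\xi_i)$ | $z_i^2-\xi_i^2$ | $(1-f_i)^2$ | $\dfrac{(z_i^2\wedge t^2)-(\xi_i^2\wedge t^2)}{z_i^2-\xi_i^2}$ | $3\sigma^4+4\sigma^2\xi_i^2$ |

The denominators are nonzero almost surely. In the third row, $a_i(t)$ is the fraction of the interval between $\xi_i^2$ and $z_i^2$ that lies below $t^2$. In every row, then, $a_i$ is nondecreasing and right-continuous with values in $[0,1]$, and $a_i(\infty)=1$. The $b_i$ lie in $[0,1]$ and are nondecreasing in $i$. The pairs $(w_i,a_i)$ are independent because the $z_i$ are.

Let $H_j$ be the average over $i$ of the quantity in row $j$, minus the expectation of that average. Then $pH_j$ is the sum in (3.5). By (2.1) and the last column, $v^2\le4\sigma^2(p\sigma^2+|\eta|^2)=(2p\kappa)^2$. Lemma 3.3 gives

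$$
\Big\|\sup_{k,f,t}|H_j|\Big\|_2\le48\kappa,\qquad j=1,2,3. \tag{3.8}
$$

Since $\psi_i$ is Lipschitz, Gaussian integration by parts [Stein (1981)] gives $\mathrm E[e_i\psi_i(z_i)]=\sigma^2\mathrm E\dot\psi_i(z_i)$. The nonrandom term $\psi_i^2(\xi_i)$ cancels in $H_3$. Hence (2.3) and (2.4) yield

$$
\begin{aligned}
L-R&=H_3-2H_2+[\operatorname{ave}(e^2)-\sigma^2],\\
\hat r-R&=H_3-2H_1+(\hat\sigma_D^2-\sigma^2)\operatorname{ave}[1-2\dot\psi(z)].
\end{aligned} \tag{3.9}
$$

Let $T_D$ be the supremum over $(k,f,t)$ of $|L-R|$ when $V=L$, and of $|H_3-2H_1|$ when $V=\hat r$. Because $|1-2\dot\psi_i|\le1$, in either case

$$
\sup_\Theta|V-R|\le\max_DT_D+\max_D|\hat\sigma_D^2-\sigma^2|.
$$

Now $\|\operatorname{ave}(e^2)-\sigma^2\|_2=\sigma^2(2/p)^{1/2}\le2\kappa$, so (3.8) implies $\|T_D\|_2\le(3\cdot48+2)\kappa=146\kappa$. Consequently

$$
\mathrm E\max_DT_D\le\Big(\sum_D\mathrm ET_D^2\Big)^{1/2}\le146\,\kappa\,(\#\mathcal D)^{1/2},
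$$

which proves (3.2).

(b) and (c) Put $R^*=\inf_\Theta R$. Since $\hat r(\hat\theta)=\inf_\Theta\hat r$, we have $|\hat r(\hat\theta)-R^*|\le\sup_\Theta|\hat r-R|$. Also, $|\hat r(\hat\theta)-L(\hat\theta)|\le\sup_\Theta|\hat r-R|+\sup_\Theta|L-R|$. By part (a),

$$
\mathrm E|\hat r(\hat\theta)-R^*|\le\delta,\qquad \mathrm E|\hat r(\hat\theta)-L(\hat\theta)|\le2\delta. \tag{3.10}
$$

Together these imply (3.3). The second inequality gives (3.4) for $W=L(\hat\theta)$. The first, combined with (3.3), gives (3.4) for $W=\mathrm EL(\hat\theta)$. $\square$

3.4. *Proof of Corollary* 3.2. On $B_p$, equation (2.1) gives $p^{-1}|\eta|^2\le c^2$. Bounding the maximum in (3.1) by a sum,

$$
\sup_{\eta\in B_p}\delta\le146\,\sigma(\sigma^2+c^2)^{1/2}(\#\mathcal D/p)^{1/2}+(\#\mathcal D)\gamma_p.
$$

Both terms tend to zero under each of (i)–(iii). $\square$

REMARK. One may also restrict the search to $t\le t_p$ and still compare with the best candidate over all $t\ge0$. Suppose that $\max_i|\xi_i|\le c$ in each basis. Lowering a threshold $t>t_p$ to $t_p$ moves the $i$th estimated coefficient by at most $(|e_i|+c-t_p)_+$. It therefore changes $R^{1/2}$ by at most $\|(|e_1|+c-t_p)_+\|_2$, which tends to zero. The infima of $R$ over the two ranges are both at most $\sigma^2$, so their difference tends to zero uniformly.
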